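# Approximately counting independent transversals: a threshold at $e\Delta$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the vertices of a graph of maximum degree $\Delta$ be partitioned into $n$ lists of size $q$. An independent transversal is an independent set with one vertex in each list. List colourings of bounded colour degree are a special case. We show that, for fixed $q>e\Delta$, there is a deterministic fully polynomial approximation scheme for the number of independent transversals. Nothing is assumed about girth, or about the way edges are spread between lists. If $\Delta\ge2$ and $3\le q\le e\Delta-\frac12$, approximation is NP-hard. Thus, for each $\Delta\ge 2$, at most one value of $q\ge3$ is left undecided. We also show that the Glauber dynamics mixes in polynomial time when $q>6\Delta$.

## 1 Introduction

Proper colourings are a standard test case for approximate counting. Jerrum [10] gave a polynomial time algorithm when the number of colours exceeds twice the maximum degree. Dyer and Frieze [5] did better on graphs of large girth and degree, by showing that a vertex typically has many more available colours than it has in the worst case. This property is now called *local uniformity*. Recently Mizgerd [13] proved rapid mixing on all graphs, with two more colours than the maximum degree. In all these results, every partial colouring can be completed greedily. Here we study a problem with no such guarantee, and find that local uniformity determines its complexity.

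Let $H$ be a graph of maximum degree at most $\Delta\ge1$, whose vertex set is partitioned into independent sets $L_v$ $(v\in V)$ of size $q$, and let $n=|V|$. We call the $L_v$ *lists*, their elements *colours*, and the edges of $H$ *conflicts*. We write $\mathcal N(x)$ for the set of colours in conflict with $x$. Let $\mathcal Q$ be the set of *independent transversals*, that is, conflict-free choices of one colour from each list. For list colourings of a graph $G$, the colours $(v,c)$ and $(w,c)$ conflict when $v$ and $w$ are adjacent. Then $\Delta$ is the *colour degree*, and $G$ may have degree as large as $q\Delta$.

Haxell [8] proved that $\mathcal Q\neq\emptyset$ if $q\ge2\Delta$, and this is best possible [19]. For list colourings, $q\ge(1+o(1))\Delta$ suffices [16]. The threshold for counting is different from both. Dyer and Frieze estimate that a colour remains available with probability about $e^{-\Delta/q}$. If the neighbours themselves choose among only $\ell$ available colours, this suggests the equation $\ell=qe^{-\Delta/\ell}$. It has a positive root exactly when $q\ge e\Delta$. We prove

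**Theorem 1.1** *Let $q$ and $\Delta$ be fixed.*

*(a) If $q>e\Delta$, there is a deterministic algorithm which approximates $|\mathcal Q|$ within a factor $1\pm\epsilon$, in time polynomial in $n$ and $1/\epsilon$.*

*(b) If $\Delta\ge2$ and $3\le q<1+\Delta^\Delta/(\Delta-1)^{\Delta-1}$, it is NP-hard to approximate $|\mathcal Q|$ within a factor $2^{n^\gamma}$, for some $\gamma>0$. This holds even for list colourings of bipartite graphs with any fixed lower bound on the girth. The range includes all $3\le q\le e\Delta-\frac12$.*

The degree of the polynomial in (a) depends on $q$ and $\Delta$. The recent counting versions of the local lemma [9, 11] do not give (a). They require $pD^2=O(1)$, for constraints of probability $p$ and dependency degree $D$. With one constraint for each conflict, $pD^2$ can be about $4\Delta^2$, however large $q$ is.

The first step towards (a) is local uniformity itself.

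**Theorem 1.2** *If $q\ge e\Delta$, a uniformly random member of $\mathcal Q$ avoids any given set of at most $\Delta$ colours with probability at least $1/e$. Moreover $|\mathcal Q|\ge(q/e)^n$.*

Wanless and Wood [21] obtained $|\mathcal Q|\ge(q/2)^n$ for $q\ge4\Delta$, and exponential lower bounds for $q\ge 2\Delta$ are given in [4]. The construction in section 6 shows that, in the range of Theorem 1.1(b), the probability of avoiding a single colour can be arbitrarily small.

We use the interpolation method of Barvinok [1] and Patel and Regts [14]. We derive the required zero-free region from a real contraction, as in [12, 15]. The usual recursion for colourings, due to Gamarnik and Katz [6], deletes colours from lists. Here that would exhaust the lists. The main new idea is to replace deleted colours by weighted dummies, and to recover the effect of deletion from a signed expansion about the weight $1/e$.

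**Generating Colourings:** The *Glauber dynamics* chooses a colour $x$ of $H$ uniformly at random. If $x$ has no conflict with the current transversal, it replaces the current colour of its list. Buys, Kang and Ozeki [3] proved that this chain is irreducible for $q\ge2\Delta+1$. They asked whether it mixes rapidly when $q\ge C\Delta$, for some constant $C$. We answer this in section 7.

**Theorem 1.3** *If $q>6\Delta$, the Glauber dynamics has relaxation time at most $\tau=3nq/(2(q-6\Delta))$. From any start, it is within variation distance $e^{-1}$ of uniform after $\lceil\tau(n\ln q+1)\rceil$ steps.*

The problem is not self-reducible, so Theorem 1.1(a) does not supply a sampler. We leave open whether sampling is possible throughout $e\Delta<q\le6\Delta$.

## 2 Basic model

Throughout, $a=1/e$ and $b=1-a$. Fix a real $z_0\ge0$ and a complex $z$, and let $t=q+z_0$.

An *instance* $I$ is obtained from $H$ by discarding some lists, and turning some of the remaining colours into *dummies*. A dummy $x$ has no conflicts and has a weight $w_x$. The other colours are *genuine*, and have weight 1. A configuration either chooses one colour from a list or leaves it blank, and it must have no conflicts. A blank has weight $z$. Let $Z(I)$ be the sum, over configurations, of the product of the weights. If there are no lists, $Z(I)=1$.

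Write $I-v$ for the instance with $L_v$ discarded. If $S$ is a set of genuine colours, $Z(I-S)$ is the total weight of the configurations which avoid $S$. Define
$$\alpha(I,S)=\frac{Z(I-S)}{Z(I)},\qquad \bar\alpha(I,v)=\frac{Z(I)}{t\,Z(I-v)}.$$
Summing over the choice at $v$, with $\mathcal N(x)$ restricted to the genuine colours of $I$,
$$\bar\alpha(I,v)=\frac1t\Big(z+\sum_{x\in L_v\text{ dummy}}w_x+\sum_{x\in L_v\text{ genuine}}\alpha(I-v,\mathcal N(x))\Big).\tag{1}$$
We now express $\alpha$ in terms of $\bar\alpha$. The inductions in sections 3 and 5 will show that no denominator vanishes.

Let $S\ne\emptyset$ and $m=e|S|/t$. Turn the members of $S$ into dummies one at a time. If the current instance is $I'$, and $x\in L_v$ is next, give it weight
$$w_x=\alpha(I'-v,\mathcal N(x)).\tag{2}$$
The configurations using $x$ have total weight $w_xZ(I'-v)$ both before and after this change, so $Z$ is unaltered.

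Let $I_\zeta$ be the final instance, with arbitrary weights $\zeta=(\zeta_x)_{x\in S}$ on the new dummies, and let $F(\zeta)=Z(I_\zeta)$. Then $F(w)=Z(I)$ and $F(0)=Z(I-S)$. We write $I_a$ and $F(a)$ when every $\zeta_x$ equals $a$.

**Experiment**

Draw $x_1,x_2,\ldots$ from $S$, independently and uniformly. Let $x_i\in L_{v_i}$ and $u_i=w_{x_i}-a$. If $v_1,\ldots,v_i$ are distinct, let
$$r_i=a/\bar\alpha(I_a-v_1-\cdots-v_{i-1},\,v_i),$$
and otherwise let $r_i=0$. Put $\rho_j=m^jr_1\cdots r_j$ and $U_j=u_1\cdots u_j$, with $\rho_0=U_0=1$.

**Lemma 2.1** *We have $\alpha(I,S)=P/Q$, where*
$$P=\sum_{j\ge0}\frac{(-a)^j\,\mathbf E[\rho_j]}{j!},\qquad Q=\sum_{j\ge0}\frac{\mathbf E[\rho_jU_j]}{j!}.\tag{3}$$
*Also*
$$Q=\prod_{x\in S}\Big(1+\frac m{|S|}\,r_xu_x\Big).\tag{4}$$
*Here $u_x=w_x-a$ and $r_x=a/\bar\alpha(I^x,v)$ for $x\in L_v$. In $I^x$, the members of $S$ before $x$ have the weights (2), and the others have weight $a$.*

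**Proof:** Let $P=F(0)/F(a)$ and $Q=F(w)/F(a)$. The function $F$ is affine in each variable. Its derivative in $\zeta_{x_1},\ldots,\zeta_{x_j}$ at $a$ is $Z(I_a-v_1-\cdots-v_j)$ if the $v_i$ are distinct, and is zero otherwise. By telescoping, this derivative equals $F(a)(e/t)^jr_1\cdots r_j$. Taylor expansion about $a$ gives (3). Changing the weights from $a$ to $w_x$ one at a time gives (4). □

## 3 Lower bounding $\alpha(I,S)$

Call an instance *real* if $z=z_0$ and all dummy weights lie in $[a,1]$.

**Lemma 3.1** *Let $q\ge e\Delta$, let $I$ be real, and let $|S|\le\Delta$. Then $Z(I)>0$, $\ a\le\bar\alpha(I,v)\le1$, and*
$$a+0.3(1-m)\le\alpha(I,S)\le1.$$

**Proof:** We use induction on the number of lists. By (1), $\bar\alpha(I,v)$ is an average of numbers in $[a,1]$. This gives the first two claims, for every real instance with this number of lists.

Clearly $\alpha\le1$, and we may assume $S\ne\emptyset$. By induction the weights (2) lie in $[a,1]$, so all the instances in Lemma 2.1 are real. Hence $0\le r_i\le1$ and $0\le u_i\le b$. Also $m\le1$, so $1\le Q\le e^b$.

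Let $\gamma_j=(ab^j-(-a)^j)/j!$. Since $b^2>a$, we have $\gamma_j>0$ for all $j\ge1$. Since $ae^b=e^{-a}$, we have $\sum_{j\ge1}\gamma_j=b$. Thus, by (3),
$$P-aQ\ \ge\ b-\sum_{j\ge1}\gamma_j\mathbf E[\rho_j]\ =\ \sum_{j\ge1}\gamma_j(1-\mathbf E[\rho_j])\ \ge\ \gamma_1(1-m).$$
The result follows, because $\gamma_1e^{-b}>0.3$. □

Theorem 1.2 is the case $z_0=0$ with no dummies. For its second claim, discard the lists one at a time and use $\bar\alpha\ge a$.

## 4 Contraction

We must show that small errors do not grow under the recursion. Let $A=17/8$, $B=25/8$, $c=0.61$, and define
$$\Psi(w)=\min\{A(1-w),\ c,\ w,\ B(w-a)\}\qquad(a\le w\le1).$$
This function is concave and vanishes at $a$ and 1. Its other corners are
$$w_1=a/0.68\approx0.5410,\qquad w_2=0.61,\qquad w_3=1-c/A\approx0.7129.$$

In this section $q\ge e\Delta$, the instance $I$ is real, $1\le|S|\le\Delta$ and $\alpha=\alpha(I,S)$. Regard the values $w_x$ and $\bar\alpha$ which enter (3) and (4) as independent variables. Give them arbitrary complex increments satisfying
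$$|\partial w_x|\le\Psi(w_x),\qquad|\partial\bar\alpha|\le\Psi(\bar\alpha).\tag{5}$$
Let $\partial\alpha$ be the resulting first-order change in $P/Q$. We compute $P$ from (3). We compute $Q$ from (3) if $\alpha\le w_1$, and from (4) if $\alpha>w_1$.

**Lemma 4.1** $\ |\partial\alpha|\le\Psi(\alpha)-10^{-3}\min\{m,(1-m)^2\}$.

This follows from Lemmas 4.2 and 4.3 below, together with Lemma 3.1.

If $r=a/\bar\alpha$, then (5) gives $|\partial r|\le r\chi(r)$, where
$$\chi(r)=\min\{A(r/a-1),\ cr/a,\ 1,\ B(1-r)\}.$$
Put $\chi(0)=0$. Since $\chi(r)\le\min\{1,B(1-r)\}$, and these two bounds meet at $r=0.68$, we have, for $u>0$ and real $C$,
$$r(C+u\chi(r))\le\begin{cases}0.68\max\{C+u,0\}&\text{if }C\le9u/8,\\ (C+Bu)^2/(4Bu)&\text{in all cases.}\end{cases}\tag{6}$$

**Lemma 4.2** *If $\alpha>w_1$, then $|\partial\alpha|\le\min\{0.995\,\alpha,\ 0.607,\ A(1-\alpha)-0.002m\}$.*

**Proof:** Let $Y=\ln Q\in[0,b]$. Then $\alpha=Pe^{-Y}$ and
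$$|\partial\alpha|\le e^{-Y}(P|\partial Y|+|\partial P|).\tag{7}$$
From (4) and $\ln(1+x)\ge x/(1+x)$ we obtain, for any $\lambda\ge0$,
$$|\partial Y|\le\lambda Y+m\phi(\lambda),\qquad\phi(\lambda)=\max_{r,w}\ r\big(\Psi(w)+(w-a)(\chi(r)-\lambda)\big).$$
The maximum is attained with $w$ at a corner of $\Psi$. Applying (6) at each corner gives
$$\phi(0)\le0.661,\qquad\phi(1)\le0.418,\qquad\phi(\lambda)\le0.486-0.1177\lambda\quad(A\le\lambda\le4).\tag{8}$$
The largest values come from $w_3$, $w_2$ and $w_1$ respectively.

Next, $P=\mathbf E[G_1]$, where $G_k=1-(amr_k/k)G_{k+1}$, and $G_k=1$ if $r_k=0$. Thus $1-am/k\le G_k\le1$. Writing $D_k=|\partial G_k|$, we have
$$D_k\le(amr_k/k)(\chi(r_k)G_{k+1}+D_{k+1}).$$
Since $r\chi(r)\le0.68$, backward induction gives $D_k\le0.1$ for $k\ge3$. Hence
$$D_2\le0.144m,\qquad D_2\le(1-G_2)(1+D_3/G_3)\le1.115(1-G_2).$$
It follows that, for $C\ge0$,
$$CG_2+D_2\le\max\{C,\ 0.871C+0.144\}.\tag{9}$$
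With $r=r_1\in[a,1]$ and $\chi=\chi(r)$, we also have
$$1-P=am\,\mathbf E[rG_2],\qquad|\partial P|\le am\,\mathbf E[r(\chi G_2+D_2)].\tag{10}$$

(a) By (10), (9) and (6),
$$|\partial P|+0.334(1-P)\le0.68\cdot1.334\,a<0.334.$$
So $|\partial P|\le0.334P$. With $\phi(0)\le0.661$, this gives $|\partial\alpha|\le0.995\alpha$.

(b) For the second bound we may therefore assume $\alpha\ge0.61$. Then $y=Y+0.418$ is at most $0.913$, and $|\partial Y|\le y$ by (8). We claim that
$$r\big((\chi-y)G_2+D_2\big)\le0.68(1.015-0.871y).$$
If $\chi\ge y$, this follows from (9) and (6). Otherwise the left side is at most $0.144$, and the right side is larger. Now (10) gives $yP+|\partial P|\le0.254+0.783y$. By (7),
$$|\partial\alpha|\le\max_y\ e^{0.418-y}(0.254+0.783y)<0.606.$$

(c) Take $\lambda=A/P$ in (8), which is allowed because $b\le P\le1$. Then
$$P|\partial Y|\le AY+0.236m-0.486m(1-P).$$
Using $G_2\ge1-0.184m$ and $D_2\le0.144m$ in (10),
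$$(A+0.486m)(1-P)-|\partial P|\ \ge\ m\,\mathbf E\big[ar\big((A-\chi)(1-0.184m)+0.25m\big)\big].$$
The quantity inside the expectation is affine in $m$. As a function of $r$, it is concave on $[a,a/w_3]$ and on $[a/w_3,a/w_2]$, and increasing thereafter. At $r=a,\ a/w_3,\ a/w_2$ it exceeds $0.287,\ 0.240,\ 0.249$ when $m=0$, and $0.268,\ 0.244,\ 0.259$ when $m=1$. So it is always at least $0.24$. Hence
$$P|\partial Y|+|\partial P|\le A(Y+1-P)-0.004m\le A(e^Y-P)-0.004m.$$
The third bound follows from (7), since $e^{-Y}>1/2$. □

Near $\alpha=a$ we cannot treat $P$ and $Q$ separately, since we need the cancellation used in Lemma 3.1.

**Lemma 4.3** *If $\alpha=a+\delta\le w_1$, then $|\partial\alpha|\le B\delta-\delta^2/8$.*

**Proof:** Note that $0\le\delta\le0.17313$. In this proof we write $r_k$ for $mr_k$, so that $\rho_j=r_1\cdots r_j$, and we put $p_k=1-r_k$. We still have $|\partial r_k|\le r_k\chi_k$, where $\chi_k=\min\{1,Bp_k\}$. Let $\eta_i=|\partial u_i|$, and define
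$$U_j'=\sum_{i\le j}\eta_i\prod_{l\le j,\ l\ne i}u_l,\qquad d_k=\sum_{j\ge k}r_{k+1}\cdots r_j\,\frac{\alpha U_j-(-a)^j}{j!}.$$
Let $\mu=B-6\delta$ and $\kappa=\mu\alpha-B\delta=Ba-6\delta\alpha$. We have $Q\,\partial\alpha=\partial P-\alpha\,\partial Q$ and $\kappa Q-\mu P=-B\delta Q$. So (3) gives $Q(|\partial\alpha|-B\delta)\le\mathbf E[T]$, where
$$T=\sum_{k\ge1}\chi_k\rho_k|d_k|+\sum_{j\ge0}\frac{\rho_j}{j!}\big(\alpha U_j'+\kappa U_j-\mu(-a)^j\big).$$
Since $Q<2$, it suffices to show that $T\le-\delta^2/4$ for every outcome of the experiment.

We first bound the $d_k$. Let
$$h_k=\sum_{j\ge k}\frac{b^j}{j!},\qquad\bar d_k=\sum_{j\ge k}\frac{\alpha b^j-(-a)^j}{j!}.$$
Every term of $\bar d_k$ is positive, so $d_k\le\bar d_k$. Numerically, $h_1\le0.8816$, $h_2\le0.2495$ and $\sum_{k\ge3}h_k\le0.0584$. Also
$$\bar d_1/h_1\in[0.717,0.891],\qquad\bar d_2/h_2\in[0.127,0.301],\qquad\bar d_k/h_k\in[0.25,0.75]\quad(k\ge3).\tag{11}$$
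The last of these holds because $\sum_{j\ge k}(-a)^j/j!$ has sign $(-1)^k$ and modulus at most $a^k/k!\le(a/b)^kh_k$.

The same alternating series estimate gives $d_k\ge0$ for odd $k$, and $-d_k\le(a^k-\alpha U_k)/k!$ for even $k$. Thus $|d_k|\le\bar d_k$ for $k\ge3$. For $k=2$, checking the endpoints $U_2=0$ and $U_2=b^2$ gives
$$|d_2|\le\bar d_2+\theta(b^2-U_2)/2,\qquad\theta=\max\{0,\ 0.181-1.24\delta\}.$$
Finally, $d_1$ is affine in $u_1$, and is at most $a$ when $u_1=0$. So $|d_1|\le d_1^*=a+(\bar d_1-a)u_1/b$. Put $d_k^*=\bar d_k$ for $k\ge2$.

Now substitute $\rho_j=1-\sum_{k\le j}\rho_{k-1}p_k$, and use $\kappa e^b-\mu e^{-a}=-6e^b\delta^2$. This gives
$$T\le-6e^b\delta^2+\sum_{k\ge1}\rho_{k-1}T_k+\sum_{j\ge1}\frac{\rho_j}{j!}W_j,\tag{12}$$
where, with $g_k=\mu\bar d_k-B\delta h_k$ and $\kappa'=\kappa-\theta\ge0.58$,
$$T_k=Bd_k^*p_k(1-p_k)-g_kp_k,\qquad W_j=\alpha U_j'-\kappa'(b^j-U_j).$$

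The right side of (12) is affine and nondecreasing in each pair $(u_i,\eta_i)$. Moreover $\eta_i\le\min\{A(b-u_i),c\}$. So we may assume that each pair is either $(b,0)$ or $(u^*,c)$, where $u^*=b-c/A$.

Let $s=u^*/b\approx0.5459$. If $i$ of the first $j$ pairs equal $(u^*,c)$, then
$$W_j=b^{j-1}\big(\alpha c\,is^{i-1}-\kappa'b(1-s^i)\big).$$
The value for $i\ge2$ is less than that for $i=1$, since $is^{i-1}\le1.092$ and $0.092\,\alpha c<\kappa'bs(1-s)$. For $i=0$ it is zero, and for $i=1$ it is $b^{j-1}(c/A)(A\alpha-\kappa')$. Now
$$A\alpha-\kappa'=6\delta^2+(A+6a)\delta-a+\theta\le18.8\,\delta^2,$$
by applying $C_1\delta-C_0\le C_1^2\delta^2/(4C_0)$ to each of the two forms of $\theta$. Hence
$$W_1\le5.40\,\delta^2,\qquad\sum_{j\ge2}\frac{\rho_j}{j!}W_j\le2.14\,r_1\delta^2.\tag{13}$$

If $d_k^*=\bar d_k$, then
$$T_k=p_k\delta(Bh_k+6\bar d_k)-B\bar d_kp_k^2\le\delta^2h_k\,\psi(\bar d_k/h_k),\qquad\psi(x)=\frac{(B+6x)^2}{4Bx}.$$
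The function $\psi$ is convex. On the three intervals in (11) it is at most $6.45$, $9.52$ and $6.85$ respectively. Therefore
$$\sum_{k\ge2}\rho_{k-1}T_k\le2.78\,r_1\delta^2.\tag{14}$$

There are now two cases.

(a) $(u_1,\eta_1)=(b,0)$. Then $W_1=0$ and $T_1\le5.69\,\delta^2$. The two sums in (12) total at most $10.61\,\delta^2$.

(b) $(u_1,\eta_1)=(u^*,c)$. Then $d_1^*\le0.596$, so $Bd_1^*\le1.8625$. By (13) and (14), the two sums total at most
$$10.32\,\delta^2+p_1(1.8625-g_1-10.32\,\delta^2)-1.8625\,p_1^2.$$
Since $g_1=Bb-6b\delta-6h_1\delta^2$, the coefficient of $p_1$ is at most
$$-0.1128+3.793\,\delta-5.03\,\delta^2\le2.29\,\delta.$$
Maximising over $p_1$, the total is at most $11.03\,\delta^2$.

Since $6e^b>11.28$, we have $T\le-\delta^2/4$ in both cases. □

## 5 Convergence of the algorithm

In this section $q>e\Delta$, and $q,\Delta$ are fixed.

**Lemma 5.1** *For every $R>0$ there is an $\varepsilon>0$, independent of $H$, with the following property. Let $I^0$ be a real instance with $z_0\le R$. Obtain $I$ by replacing $z_0$ with $z$, and each dummy weight $w^0$ with $w$, where*
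$$|z-z_0|\le\varepsilon^2,\qquad|w-w^0|\le\varepsilon\Psi(w^0).$$
*Then $Z(I)\ne0$ and, whenever $|S|\le\Delta$,*
$$|\alpha(I,S)-\alpha(I^0,S)|\le\varepsilon\Psi(\alpha(I^0,S)).$$

**Proof:** Call $(I^0,I)$ a *close pair*. We use induction on the number of lists. By (1), the induction hypothesis and the concavity of $\Psi$,
$$|\bar\alpha(I,v)-\bar\alpha(I^0,v)|\le\varepsilon\Psi(\bar\alpha(I^0,v))+\varepsilon^2.\tag{15}$$
Since $\bar\alpha(I^0,v)\ge a$, this gives $Z(I)\ne0$ for small $\varepsilon$. Both conclusions hold for every close pair with at most this number of lists.

The case $S=\emptyset$ is trivial. Otherwise, carry out the construction of section 2 in both $I^0$ and $I$. By induction, each step (2) produces another close pair. So all the instances in Lemma 2.1 occur in close pairs, and (15) applies to them. Thus each variable in (3) and (4) changes by $\varepsilon$ times an increment satisfying (5), plus $O(\varepsilon^2)$.

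The number of these variables is bounded in terms of $\Delta$. Both expressions for $P/Q$ are rational functions, whose denominators are bounded away from zero near the real values. Hence
$$\alpha(I,S)-\alpha(I^0,S)=\varepsilon\,\partial\alpha+O(\varepsilon^2),$$
with an implied constant independent of $H$ and $I$. Since $e/(q+R)\le m\le e\Delta/q<1$, Lemma 4.1 gives $|\partial\alpha|\le\Psi(\alpha(I^0,S))-c_0$ for a constant $c_0>0$. This completes the induction, if $\varepsilon$ is small enough. □

Let $H^+$ be $H$ with each list made into a clique. Its maximum degree is $D\le q+\Delta-1$. Let $J$ be its independence polynomial, and let $Z(z)$ denote $Z(I)$ for the instance $I=H$. Define
$$f(\lambda)=(1-\lambda)^nJ\Big(\frac{\lambda}{1-\lambda}\Big)=\lambda^nZ\Big(\frac{1-\lambda}{\lambda}\Big).$$
This is a polynomial of degree at most $n$, with $f(0)=1$ and $f(1)=|\mathcal Q|$. We use three known results.

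(a) $J(x)\ne0$ for $|x|\le1/(e(D+1))$. See Scott and Sokal [18].

(b) For fixed $D$, the first $k$ coefficients of $J$ can be computed in time $n^{O(1)}e^{O(k)}$. See Patel and Regts [14].

(c) Suppose a polynomial of degree at most $n$ has no zero within a fixed distance of $[0,1]$. Then its value at 1 can be computed within relative error $\epsilon$ from its first $O(\ln(n/\epsilon))$ coefficients, in polynomial time. See Barvinok [1, section 2.2].

By (a), $f$ has no zero in a fixed disc $|\lambda|\le\lambda_1$. By Lemma 5.1 with $R=2/\lambda_1$, it has no zero within a fixed distance of $[\lambda_1/2,1]$. The first $k$ coefficients of $f$ are easily found from those of $J$. Theorem 1.1(a) now follows from (b) and (c).

## 6 Instances with shorter lists

Suppose now that $q$ and $\Delta$ are as in Theorem 1.1(b). We construct rooted trees $\mathcal T_k$, with lists of size $q$ and a distinguished colour in the list of the root.

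The tree $\mathcal T_0$ is a single vertex. To build $\mathcal T_{k+1}$, take a new root. For each of its $q-1$ undistinguished colours, join it to the roots of $\Delta$ copies of $\mathcal T_k$ which have that colour as their distinguished colour. All other colours are distinct. The colour degree is at most $\Delta$, and $\mathcal T_k$ has at most $(q\Delta)^{k+1}$ vertices.

Let $x_k$ be the probability that the root avoids its distinguished colour in a uniformly random list colouring of $\mathcal T_k$. Then
$$x_{k+1}=\frac{(q-1)x_k^\Delta}{1+(q-1)x_k^\Delta}.$$
The assumption on $q$ says exactly that $(q-1)x^{\Delta-1}(1-x)<1$ on $[0,1]$. So the recursion has no positive fixed point, and $x_k$ decreases to zero. Since $x_{k+1}\le qx_k^2$, we have $x_k\le2^{-2^{k-k_0}}$ for some constant $k_0$ and all $k\ge k_0$.

Satisfiability is NP-hard for formulas with at most three literals in each clause, and at most two occurrences of each literal [20]. Given such a formula, make a vertex for each variable $X$, with list $\{X,\neg X\}$. Make a vertex for each clause, whose list consists of its literals.

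If a literal $l$ occurs in a clause, join its variable to the clause by a path with $g$ internal vertices, where $g\ge4$ is an even constant. Give these vertices the lists $\{l,d_1\},\{d_1,d_2\},\ldots,\{d_{g-1},l\}$, where the $d_i$ are new colours. The path can be coloured unless both of its ends have colour $l$. Reading the colour of a variable as its false literal, we see that the graph is colourable exactly when the formula is satisfiable. It is bipartite, has girth greater than $g$, and has colour degree at most 2. Let $N$ be its number of vertices.

Pad each list to size $q$ with new colours. For each padding colour, attach to its vertex a copy of $\mathcal T_k$ with that distinguished colour. Choose $k=O(\ln N)$ so that $x_k\le(8q)^{-N}$. The resulting graph has $n=N^{O(1)}$ vertices.

Let $K$ be the number of colourings of the disjoint union of the attached trees. This can be computed in polynomial time. A colouring of the original $N$ vertices which uses $j$ padding colours has $Kx_k^j$ extensions. So $|\mathcal Q|\ge K$ if the formula is satisfiable, and $|\mathcal Q|\le8^{-N}K$ otherwise. An approximation within a factor $2^N$ distinguishes these cases.

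Finally, we check that $\Delta^\Delta/(\Delta-1)^{\Delta-1}>e\Delta-\frac32$. For $\Delta\ge6$ this follows from the standard inequality $(1+1/k)^k>2ek/(2k+1)$, with $k=\Delta-1$. For $2\le\Delta\le5$ it holds by direct calculation. This proves Theorem 1.1(b).

## 7 Glauber dynamics

We use a Bochner identity [2], of the kind recently applied to independent sets and colourings in [7, 17]. For colourings, those arguments use a worst-case lower bound on the number of available colours. We replace this by an eigenvalue bound.

For $\sigma\in\mathcal Q$, call a colour $x$ *available* if it has no conflict with $\sigma$. Let $\sigma^x$ be the result of moving to $x$, and let $\nabla_xf(\sigma)=f(\sigma^x)-f(\sigma)$. The transition matrix is $\mathrm{Id}-\mathcal L/(nq)$, where $\mathcal Lf=-\sum_x\nabla_xf$ and the sum is over available $x$. The eigenvalues of $\mathcal L$ lie in $[0,nq]$. Inner products below are with respect to counting measure.

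Fix $v$ and distinct $x,x'\in L_v$. Let $\mathcal Q'$ be the set of independent transversals of the other lists which avoid $\mathcal N(x)\cup\mathcal N(x')$. Let $\mathcal L'$ be the corresponding operator on $\mathcal Q'$. Let $a_v(\omega)$ be the number of colours of $L_v$ having no conflict with $\omega\in\mathcal Q'$, regarded as a diagonal operator.

**Lemma 7.1** *If $q\ge6\Delta$, the least eigenvalue $\lambda$ of $\mathcal L'+a_v$ is at least $2q/3-2\Delta$.*

**Proof:** By the Perron–Frobenius theorem, $\lambda$ has a nonnegative eigenvector $\nu$. For a set $S$ of colours, let $\mathbf 1_S$ be the indicator of $\{\omega\supseteq S\}$, and let $\nu(S)=\langle\nu,\mathbf 1_S\rangle$. Choose $S$ to maximise $(3\Delta)^{|S|}\nu(S)$, and let $k=|S|$. Let $W$ be the union of $L_v$ and the $k$ lists which meet $S$.

If $\omega\supseteq S$, the colours in $S\cup\{x,x'\}$ block at most $(k+2)\Delta$ members of $W$. Hence
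$$(\mathcal L'+a_v)\mathbf 1_S\ \ge\ \big((k+1)q-(k+2)\Delta\big)\mathbf 1_S-\sum_{y\notin S}|\mathcal N(y)\cap W|\,\mathbf 1_{S\cup\{y\}}-\sum_{y\in S}\mathbf 1_{S\setminus\{y\}}.$$
Take the inner product with $\nu$. By the choice of $S$, we have $\nu(S\cup\{y\})\le\nu(S)/(3\Delta)$ for $y\notin S$, and $\nu(S\setminus\{y\})\le3\Delta\,\nu(S)$ for $y\in S$. Also $\sum_y|\mathcal N(y)\cap W|\le(k+1)q\Delta$. Dividing by $\nu(S)>0$,
$$\lambda\ \ge\ \tfrac23q-2\Delta+k\big(\tfrac23q-4\Delta\big).$$
The last term is nonnegative. □

Given $f$ on $\mathcal Q$ and a triple $(v,x,x')$ as above, let $h(\omega)=f(\omega\cup\{x\})-f(\omega\cup\{x'\})$ on $\mathcal Q'$. Write $\sum^*$ for the sum over all such ordered triples. Then $\langle f,\mathcal Lf\rangle=\frac12\sum^*\|h\|^2$. We split the sum
$$\|\mathcal Lf\|^2=\sum_\sigma\ \sum_{x,y\text{ available}}\nabla_xf(\sigma)\,\nabla_yf(\sigma)$$
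into three parts.

(a) Pairs $x,y$ in the same list contribute $\frac12\sum^*\langle h,a_vh\rangle$.

(b) Conflicting pairs contribute at least $-\Delta\sum_\sigma\sum_x(\nabla_xf)^2=-\Delta\sum^*\|h\|^2$.

(c) For any other pair, the two moves commute and span a square of four transversals. The four products at its corners sum to $(\nabla_x\nabla_yf)^2$. So these pairs contribute $\frac14\sum_{\sigma,x,y}(\nabla_x\nabla_yf)^2=\frac12\sum^*\langle h,\mathcal L'h\rangle$.

Lemma 7.1 now gives
$$\|\mathcal Lf\|^2\ge\big(\tfrac23q-4\Delta\big)\langle f,\mathcal Lf\rangle.$$
Thus every nonzero eigenvalue of $\mathcal L$ is at least $\frac23(q-6\Delta)$. The chain is irreducible by [3], so its relaxation time is at most $\tau$. Since $|\mathcal Q|\le q^n$, the mixing time bound follows, and Theorem 1.3 is proved.
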